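\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\renewcommand{\Pr}{\mathrm{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{Polynomial null tails of change-point tests based on probability weighted moments of heavy-tailed maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening many series of block maxima for changes calls for very small p-values. We determine how far into the tail the Kolmogorov approximation holds for the tests of Kojadinovic and Naveau based on unbiased probability weighted moments. For $n$ independent observations from a generalized extreme value distribution $F$ with shape $0<\xi<1/2$, the probability that the studentized statistic exceeds $x$ is equivalent to the Kolmogorov tail plus $n\{1-F(\kappa nx)\}$, uniformly for $1\le x=o(\sqrt n)$, with an explicit constant $\kappa$. The approximation thus breaks down at levels of order $n^{1-1/\xi}(\log n)^{-1/(2\xi)}$. The cause is a single large observation that makes the variance estimate too small relative to the statistic. For $0<\xi<1$, a polynomial lower bound also holds for plotting-position versions with general smooth weights, provided the tested parameter is a smooth function of the moments that reacts to one growing observation but stays bounded. In the finite-variance setting, applying a permutation test to a vanishing fraction of the samples restores accuracy down to levels $\exp(-n^\eps)$ for some $\eps>0$.
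\end{abstract}

\section{Introduction}

Annual or seasonal maxima of environmental variables are usually described by the generalized extreme value (GEV) distribution, whose cumulative distribution function (c.d.f.) is
\begin{equation}
\label{eq:gev}
G_{\mu,\sigma,\xi}(y)=\exp\left\{-\left(1+\xi\,\frac{y-\mu}{\sigma}\right)_+^{-1/\xi}\right\},\qquad y\in\R.
\end{equation}
Here $\mu\in\R$ is the location, $\sigma>0$ the scale and $\xi\in\R$ the shape, and $\xi=0$ is understood as a limit. Fitting one such distribution to independent maxima $X_1,\dots,X_n$ presupposes the hypothesis
\[
H_0:\ X_1,\dots,X_n \text{ have a common c.d.f.\ } F.
\]
\cite{KN17} test $H_0$ by comparing, before and after each candidate change point, the {\em probability weighted moment} (PWM) estimators of \cite{HWW85}. They prove that, for continuous $F$ with slightly more than two moments, the studentized statistics converge in distribution to the supremum of the absolute value of a Brownian bridge. We write
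\[
K(x)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2},\qquad x>0,
\]
for the survival function of this limit, with $K(x)=1$ for $x\le0$, and $\bar F=1-F$.

Weak convergence justifies a fixed significance level. \citet[Section~5]{KN17} analyze several stations, point out the need for a multiplicity adjustment, and suggest a Bonferroni correction for combining their three tests. With a large network or grid, such adjustments require the {\em relative} error of the approximation to be small at levels close to zero. This work determines how far their limit theorem can be strengthened in that direction.

Existing theory gives grounds for optimism. A standardized sum of centered variables with unit variance and a regularly varying upper tail has, under a moment condition, a tail equivalent to the normal tail plus $n\bar F(x\sqrt n)$ \citep[see][]{Nag79}. Studentization removes the second term, because a large observation inflates the denominator as much as the numerator. With $2+\delta$ moments, normal approximations then have vanishing relative error up to a power of $n$. This is known for sums \citep{JSW03} and for a class of $U$-statistics that includes Gini's mean difference \citep{SZ16}; see \cite{LSSX26} for sharp results on maxima of partial sums and \cite{FHY07} for the link with multiple testing. An abnormally small variance estimate does affect studentized $U$-statistics, but in the bounds of \cite{LS23} it costs a term that is exponentially small in $n$.

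Although PWM estimators are smooth functions of $U$-statistics of Gini type, we show that the PWM tests do not enjoy this protection. If $F$ is a GEV c.d.f.\ with $0<\xi<1/2$, and more generally under the nonparametric assumptions of Proposition~\ref{prop:main}, the studentized location, scale and shape statistics $R_{g,n}$ built from unbiased PWM satisfy
\begin{equation}
\label{eq:intro}
\Pr(R_{g,n}>x)\sim K(x)+n\bar F(\kappa_g nx),\qquad 1\le x=o(\sqrt n).
\end{equation}
Studentization moves the critical size of an observation from $x\sqrt n$ to $xn$, but a polynomial term remains. The reason is the {\em feasibility} of the PWM method, normally counted among its advantages: the estimated shape is always below one. As one observation grows, the estimates level off, and the gradient entering the variance estimator flattens in the direction of that observation.

The dependence of Wald statistics on the parametrization is a classical issue \citep{GV85}, and the sensitivity of PWM estimators to outliers motivates the robust estimators of \cite{BNT23}. The asymptotic results on PWM of \cite{FdH15}, \cite{BZ23} and \cite{BS23} concern weak convergence. We are not aware of an earlier result of the form~\eqref{eq:intro}, or of any relative error result for these tests.

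Section~\ref{sec:PWM} defines the statistics and states~\eqref{eq:intro} precisely. Section~\ref{sec:GPWM} gives a polynomial lower bound for general weights, which applies to a shape test based on the generalized PWM (GPWM) of \cite{DGNR08}. Section~\ref{sec:multiple} finds the number of GEV series at which the Bonferroni correction fails and gives a remedy. The proofs are collected in the appendices. All results are asymptotic, and no simulations are reported.

\section{The PWM tests and their null tails}
\label{sec:PWM}

Throughout, $H_0$ holds with $F$ continuous and $\Ex|X_1|<\infty$. We first rewrite the PWM method in coordinates in which the largest observation acts on one component only.

\subsection{A parametrization of the PWM method}

Let $\beta_i=\Ex\{X_1F(X_1)^{i-1}\}$, $i\in\{1,2,3\}$, and put
\[
\theta=(3\beta_1-6\beta_2+3\beta_3,\ -\beta_1+4\beta_2-3\beta_3,\ 3\beta_3-2\beta_2).
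\]
Thus $\theta=\Ex[X_1\nu\{F(X_1)\}]$, where
\begin{equation}
\label{eq:nu}
\nu(t)=\big(3(1-t)^2,\ -1+4t-3t^2,\ 3t^2-2t\big).
\end{equation}
For a set $I$ of at least three indices, the unbiased estimator of $i\beta_i$ due to \cite{LMW79} is the average of the maxima of all subsamples of size $i$ from $(X_l)_{l\in I}$. The corresponding estimator $\hat\theta_I$ of $\theta$ is therefore the average of
\[
\left(y_1,\ \frac{y_2-y_1}{3},\ \frac{y_3-y_2}{3}\right)
\]
over all triples $y_1<y_2<y_3$ from $(X_l)_{l\in I}$. Both $\theta$ and, almost surely, $\hat\theta_I$ belong to $\R\times(0,\infty)^2$. This is the feasibility criterion in the new coordinates.

For $t<2$, define, by continuity at $t=0$,
\[
A(t)=3\int_0^\infty e^{-y}(1-e^{-y})^2\,\frac{y^{-t}-1}{t}\,\dd y,\qquad
N(t)=\int_0^\infty e^{-y}(1-e^{-y})^2y^{-t-1}\,\dd y,
\]
and let $\rho(t)=(2^t-1)/(3^t-2^t)-1$, $t\in\R$. For the GEV with $\xi<1$, the PWM equations read
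\[
\theta_1=\mu+\sigma A(\xi),\qquad \theta_2=\sigma N(\xi),\qquad \theta_2/\theta_3=\rho(\xi).
\]
The function $\rho$ is decreasing and $\rho(1)=0$. With $\varphi=\rho^{-1}$ and $r=\vartheta_2/\vartheta_3$, the maps that solve these equations at a point $\vartheta\in\R\times(0,\infty)^2$ are
\[
g_\xi(\vartheta)=\psi_\xi(r),\qquad g_\sigma(\vartheta)=\vartheta_2\psi_\sigma(r),\qquad g_\mu(\vartheta)=\vartheta_1+\vartheta_2\psi_\mu(r),
\]
where $\psi_\xi=\varphi$, $\psi_\sigma=(1/N)\circ\varphi$ and $\psi_\mu=-(A/N)\circ\varphi$. We also consider the approximation of $g_\xi$ proposed by \cite{HWW85}, which is
\[
\tilde g_\xi(\vartheta)=\tilde\psi_\xi(r)=-7.8590\,s-2.9554\,s^2,\qquad s=\frac{1+r}{2+r}-\frac{\log2}{\log3}.
\]
Let $\GG=\{g_\mu,g_\sigma,g_\xi,\tilde g_\xi\}$. For $g\in\GG$, the associated function of $r$ is simply denoted by $\psi$. The location and scale maps obtained by plugging in $\tilde g_\xi$ are not treated.

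\subsection{Test statistics}

Write $k{:}l$ for $\{k,\dots,l\}$. The statistics recommended by \cite{KN17} when the variance is finite are
\[
T_{g,n}=\max_{3\le k\le n-3}\frac{k(n-k)}{n^{3/2}}\left|g(\hat\theta_{1:k})-g(\hat\theta_{k+1:n})\right|,\qquad g\in\GG.
\]
Let $F_I$ be the empirical c.d.f.\ of $(X_l)_{l\in I}$. Fix $\gamma\in(-1,0]$, the customary value being $-0.35$, and put $p_i=F_{1:n}(X_i)+\gamma/n$. Their pseudo-observations are
\begin{equation}
\label{eq:Y}
Y_i=X_i\nu(p_i)+\frac1n\sum_{l=1}^nX_l\nu'(p_l)\1(X_i\le X_l),\qquad i\in 1{:}n,
\end{equation}
and their variance estimator $\check\sigma^2_{g,n}$ is the empirical variance of the numbers $\nabla g(\hat\theta_{1:n})^\top Y_i$. As~\eqref{eq:Y} is linear in $\nu$, our change of coordinates does not alter this estimator. Set
\[
R_{g,n}=T_{g,n}/\check\sigma_{g,n},
\]
with $R_{g,n}=\infty$ if $\check\sigma_{g,n}=0$. The approximate p-value is $K(R_{g,n})$.

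\subsection{The tail of the null distribution}

\begin{cond}
\label{cond:PWM}
The map $g$ belongs to $\GG$, and $X_1,\dots,X_n$ are i.i.d.\ with c.d.f.\ $F$, where:
\begin{enumerate}[(i)]
\item $\Ex|X_1|^q<\infty$ for some $q>2$;
\item $F$ is H\"older continuous, and there is $a>0$ such that $F(-y)\le\exp(-y^a)$ for large $y$;
\item if $g\in\{g_\mu,g_\sigma\}$, then $g_\xi(\theta)\ge0$.
\end{enumerate}
\end{cond}

Item (i) is equivalent to the integrability assumptions in Condition~2.2 of \cite{KN17}. A GEV distribution satisfies (i) if $\xi<1/2$, (ii) for every $\xi$, and (iii) if $\xi\ge0$. Define
\begin{equation}
\label{eq:kappa}
\kappa_g=\frac{4\,\theta_2\,|\psi'(0)|}{|\psi(0)-\psi(\theta_2/\theta_3)|}.
\end{equation}
Under Condition~\ref{cond:PWM}, this constant is positive and finite (Appendix~\ref{app:maps}). For the shape test and the GEV, it is
\[
\kappa_{g_\xi}=\frac{4\sigma\,\Gamma(1-\xi)\,(2^{\xi+1}-1-3^\xi)}{\xi(1-\xi)\log(27/16)}.
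\]
Our main result is proved in Appendix~\ref{app:main}.

\begin{prop}[Null tail of $R_{g,n}$]
\label{prop:main}
Assume Condition~\ref{cond:PWM} and that $\bar F$ is regularly varying at infinity with index $-1/\xi$, where $0<\xi<1/2$. Then, for every sequence $1\le x_n=o(\sqrt n)$,
\[
\sup_{1\le x\le x_n}\left|\frac{\Pr(R_{g,n}>x)}{K(x)+n\bar F(\kappa_gnx)}-1\right|\to0.
\]
\end{prop}

The second term arises as follows. One observation of size $nL$, with $L$ large, adds about $L$ to the third coordinate of $\hat\theta_{1:n}$. At every split it lies in exactly one of the two subsamples, and there it drives $g$ to its limit as $\vartheta_3\to\infty$. Hence $T_{g,n}$ is of order $\sqrt n$. The observation contributes about $\sqrt nL\,|\partial_3g|$ to $\check\sigma_{g,n}$, and $|\partial_3g|$ is of order $L^{-2}$. So $R_{g,n}$ is of order $L$. In the studentized cumulative sum statistic for the mean, by contrast, one dominating observation produces a value of at most about one.

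The next result, also proved in Appendix~\ref{app:main}, shows that the excess comes entirely from samples that are easy to recognize. With $X_{(1)}<\dots<X_{(n)}$ the order statistics, let
\[
O_n=\left\{X_{(n)}-X_{(1)}>\sqrt n\,\big(X_{(\lceil3n/4\rceil)}-X_{(\lceil n/4\rceil)}\big)\right\}.
\]

\begin{prop}
\label{prop:screen}
Under Condition~\ref{cond:PWM}, $\Pr(O_n)\to0$, and there is $\eps>0$ such that
\[
\sup_{0\le x\le n^\eps}\left|\frac{\Pr(\{R_{g,n}>x\}\setminus O_n)}{K(x)}-1\right|\to0.
\]
If in addition $\bar F(y)\le\exp(-y^a)$ for large $y$, the same holds for $\Pr(R_{g,n}>x)$, and item~(iii) is then not needed.
\end{prop}

Among GEV distributions with finite variance, the polynomial term is thus present exactly when $\xi>0$.

\section{General weights and the GPWM method}
\label{sec:GPWM}

One may hope to avoid the polynomial term by using other weights or more moments. We examine this in a framework like that of \citet[Appendix~D]{KN17}. In this section, $\nu$ is a general function from $[0,1]$ to $\R^p$,
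\[
\beta=\Ex[X_1\nu\{F(X_1)\}],\qquad \hat\beta_I=\frac1{|I|}\sum_{i\in I}X_i\,\nu\{F_I(X_i)+\gamma/|I|\},
\]
and $g$ is a real function on a set $\DD\subset\R^p$. The statistic is
\[
S_{g,n}=\max_{k}\frac{k(n-k)}{n^{3/2}}\left|g(\hat\beta_{1:k})-g(\hat\beta_{k+1:n})\right|,
\]
where the maximum is over those $k\in1{:}(n-1)$ for which both estimates lie in $\DD$. Let $\hat\sigma_{g,n}^2$ be the empirical variance of the $\nabla g(\hat\beta_{1:n})^\top Y_i$, with $Y_i$ as in~\eqref{eq:Y}. Samples for which one of these quantities is undefined may be counted as non-rejections.

\begin{cond}
\label{cond:GPWM}
We have $\gamma\in(-1,0)$, and:
\begin{enumerate}[(i)]
\item $\nu$ is continuous on $[0,1]$ and continuously differentiable on $(0,1]$, with $t^{1/4}|\nu'(t)|$ bounded;
\item $\nu(1-t)=t^je+O(t^{j+1})$ as $t\downarrow0$, for an integer $j\ge0$ and a vector $e\in\R^p$;
\item for some $\delta>0$, the set $\{\beta+Le+v:L\ge0,\ |v|<\delta\}$ is contained in $\DD$, and on this set $g$ has continuous first and second derivatives of at most polynomial growth;
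\item the function $f(L)=g(\beta+Le)$ is bounded and not constant on $[0,\infty)$.
\end{enumerate}
\end{cond}

The essential item is (iv): the estimate reacts to one growing observation but stays bounded. The following bound is proved in Appendix~\ref{app:general}.

\begin{prop}[General lower bound]
\label{prop:general}
Let $F$ be a GEV c.d.f.\ with $0<\xi<1$, and assume Condition~\ref{cond:GPWM}. Then, for every sequence $1\le x_n=o(\log n)$,
\[
\Pr(S_{g,n}>x_n\hat\sigma_{g,n})\ge n^{1-(j+1)/\xi-o(1)}.
\]
\end{prop}

The Kolmogorov critical value at level $n^{-b}$ is of order $\sqrt{\log n}$. Hence, for $b>(j+1)/\xi-1$, the ratio of the actual to the nominal level tends to infinity.

For the weights~\eqref{eq:nu} and $g\in\GG$, Condition~\ref{cond:GPWM} holds with $j=0$ and $e=(0,0,1)$ by Proposition~\ref{prop:maps}. This covers the plotting-position PWM statistics of \cite{KN17}.

For the GPWM method, $\nu(t)=(-t\log t,\ t\log^2t,\ -t^2\log t)$, so that $j=1$ and $e=(1,0,1)$. In terms of the components of $\beta$, put $a_1=\beta_1-\beta_2$ and $a_2=9\beta_3/4-\beta_1$. The shape map solves
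\[
a_2/a_1=2\{(3/2)^\xi-1\}/\xi
\]
on the cone $0<a_2<5a_1/4$, which corresponds to $\sigma>0$ and $\xi<2$. The right-hand side is analytic in $\xi\in\R$ with positive derivative. Adding $Le$ increases $a_1$ by $L$ and $a_2$ by $5L/4$. The ray therefore keeps a positive distance from the boundary of the cone, the derivatives of the map are bounded around it, and $f$ increases from $\xi$ to $2$. So the GPWM shape test with $\gamma=-0.35$ has a null tail of at least $n^{1-2/\xi-o(1)}$ in the range of Proposition~\ref{prop:general}. We do not claim that this exponent is sharp, and the variant with $\gamma=0$ used in the simulations of \cite{KN17} is not covered.

\section{Testing many series}
\label{sec:multiple}

We return to the statistics $R_{g,n}$. Suppose that $d$ independent samples of size $n$ from $F$ are each tested at level $\alpha/d$, for a fixed $\alpha\in(0,1)$. The two results below are proved in Appendix~\ref{app:multiple}.

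\begin{prop}[Breakdown of the Bonferroni correction]
\label{prop:bonf}
Let $F$ be the c.d.f.~\eqref{eq:gev} with $0<\xi<1/2$, and let $g\in\GG$. Assume that $d\to\infty$, $\log d=o(n)$ and
\[
\frac{d}{n^{1/\xi-1}(\log n)^{1/(2\xi)}}\to\lambda\in[0,\infty].
\]
Then the probability that at least one of the $d$ p-values $K(R_{g,n})$ is at most $\alpha/d$ converges to
\[
1-\exp\left[-\alpha-\lambda\left\{\frac{2\sigma^2}{\kappa_g^2\,\xi(1-\xi)}\right\}^{1/(2\xi)}\right].
\]
\end{prop}

The limit equals the value $1-e^{-\alpha}$ given by exact p-values if and only if $\lambda=0$, and it equals one if $\lambda=\infty$. Up to the logarithmic factor, the critical number of series is $n^{7/3}$ for $\xi=0.3$ and $n^{3/2}$ for $\xi=0.4$. Its exponent tends to one as $\xi\uparrow1/2$. The result has no bearing on the analysis of a few series at conventional levels.

Permutation p-values are valid at every level, but small ones are costly to compute. By Proposition~\ref{prop:screen}, they are needed only on $O_n$. Outside $O_n$, let $p^*_{g,n}=K(R_{g,n})$. On $O_n$, let $p^*_{g,n}$ be the proportion of the $n!$ orderings of the sample for which $R_{g,n}$ is at least its observed value.

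\begin{prop}
\label{prop:hybrid}
Under Condition~\ref{cond:PWM}, there is $\eps>0$ such that $\Pr(p^*_{g,n}\le\alpha)/\alpha\to1$ uniformly in $\exp(-n^\eps)\le\alpha\le1$.
\end{prop}

\appendix

\section{Properties of the PWM maps}
\label{app:maps}

In the appendices, $c$ and $C$ are positive constants that may depend on $F$, $g$, $\nu$ and $\gamma$, and may change between occurrences. Inequalities are asserted for large $n$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $r_0=\theta_2/\theta_3$.

\begin{prop}
\label{prop:maps}
For $g\in\GG$, the function $\psi$ is analytic in a neighborhood of $[0,\infty)$. On $[0,\infty)$, $|\psi_\xi(r)|\le C\log(2+r)$, and $\psi_\mu$, $\psi_\sigma$, $\tilde\psi_\xi$ are bounded. Under Condition~\ref{cond:PWM}(iii), $\psi'$ has no zero in $[0,r_0]$.
\end{prop}

\begin{proof}
We have $1+\rho(t)=\int_1^2s^{t-1}\dd s\big/\int_2^3s^{t-1}\dd s$. Its logarithmic derivative is an average of $\log s$ over $[1,2]$ minus an average of $\log s$ over $[2,3]$, which is negative. Thus $\rho$ maps $\R$ onto $(-1,\infty)$, and $\varphi$ is analytic with $\varphi'<0$ and $\varphi(0)=1$. The logarithmic bound follows from $1+\rho(t)\ge2^{-t-1}$ for $t\le-1$. In the definition of $\tilde\psi_\xi$, the variable $s$ has a positive derivative in $r$ and stays in $[-0.14,0.37]$, where the quadratic has a negative derivative. This settles the two shape maps.

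The functions $A$ and $N$ are analytic on $(-\infty,2)$. Restricting the integral defining $N$ to $y\ge1$ shows that $N(t)\ge c$ for $t\le1$, and that $N(t)\ge c\{\Gamma(-t)-1\}$ for $t\le-1$. Also, $|A(t)|\le3\Gamma(-t)+1$ for $t\le-1$. Hence $1/N$ and $A/N$ are bounded on $(-\infty,1]$.

Next, $N$ is convex and $N(t)=\Gamma(1-t)(2^{t+1}-1-3^t)/t$. With $\gamma_E$ Euler's constant,
\[
N'(0)=\gamma_E\log(4/3)+(\log2)^2-(\log3)^2/2=0.043\ldots,
\]
so $N'>0$ on $[0,1]$. The identity $(y^{-t}-1)/t=\int_0^{-\log y}e^{ts}\dd s$ gives $A'>0$. Moreover, $A(1)=3N(0)-1=3\log(4/3)-1<0$. Therefore $A'N-AN'>0$ on $[0,1]$. Finally, $\varphi([0,r_0])=[g_\xi(\theta),1]\subset[0,1]$ under (iii).
\end{proof}

Let $m=1$ for the shape maps and $m=2$ for $g_\mu$ and $g_\sigma$. Then
\[
\partial_3g(\vartheta)=-\vartheta_2^m\,\psi'(\vartheta_2/\vartheta_3)/\vartheta_3^2.
\]
Under Condition~\ref{cond:PWM}, for all $L\ge0$ and all $v$ in a fixed small ball around zero, it follows that
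\begin{equation}
\label{eq:grad}
|\nabla g(\theta+Le_3+v)|\le C,\qquad|\partial_3g(\theta+Le_3+v)|\ge c(1+L)^{-2}.
\end{equation}
Furthermore, as $L\to\infty$ and $v\to0$,
\begin{equation}
\label{eq:ray}
\begin{split}
|g(\theta+Le_3+v)-g(\theta)|&\to D_0=\theta_2^{m-1}|\psi(0)-\psi(r_0)|>0,\\
L^2|\partial_3g(\theta+Le_3+v)|&\to D_1=\theta_2^m|\psi'(0)|>0.
\end{split}
\end{equation}
The constant in~\eqref{eq:kappa} is $\kappa_g=4D_1/D_0$.

\section{Truncation and Gaussian approximation}
\label{app:trunc}

Condition~\ref{cond:PWM} is assumed in Appendices~\ref{app:trunc}--\ref{app:main}. A quantity is called {\em negligible} if it is $O\{\exp(-n^\eps)\}$ for some $\eps>0$, uniformly in the other variables involved. Fix $\eta\in(0,1/20)$ such that $q(1/2-6\eta)\ge1+\eta$, and set
\[
h=n^\eta,\qquad u=\sqrt n/h^6.
\]
By the moment assumption,
\begin{equation}
\label{eq:tails}
\Pr(|X_1|>u)\le\frac C{nh},\quad \Ex\{|X_1|\1(|X_1|>u)\}\le\frac{Cu}n,\quad \Ex\{X_1^2\1(|X_1|>u)\}\le\frac{C}{h^{12}}.
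\end{equation}
We describe the large observations by
\[
Z_i=(X_i-u)_+,\qquad J=\sum_{i=1}^n\1(Z_i>0),\qquad L=\frac1n\sum_{i=1}^nZ_i,\qquad z^2=\frac1n\sum_{i=1}^nZ_i^2.
\]
The Cauchy--Schwarz inequality gives $\sqrt nL\le\sqrt J\,z$.

Let $X_i'=X_i$ if $|X_i|\le u$. Otherwise, let $X_i'$ be an independent draw from $F$ conditioned on $[-u,u]$. The $X_i'$ are i.i.d.\ from this conditional distribution, and they are independent of $(Z_1,\dots,Z_n)$. Their empirical c.d.f.s are denoted by $F_I'$.

With $\nu$ as in~\eqref{eq:nu}, define the influence function
\[
\ell(x)=\int_\R\nu\{F(y)\}\{F(y)-\1(x\le y)\}\,\dd y.
\]
It satisfies $\ell'=\nu\circ F$, $\Ex\,\ell(X_1)=0$ and $|\ell(x)|\le C(1+|x|)$. The covariance matrix $\Sigma$ of $\ell(X_1)$ is positive definite. Indeed, for $b\ne0$ the polynomial $b^\top\nu$ is nonzero, so $b^\top\ell$ is strictly monotone on an interval of positive probability, and $F$ has no atoms. By~\eqref{eq:tails}, $\ell(X_1')$ has mean $O(u/n)$ and covariance matrix $\Sigma+O(h^{-12})$.

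Let $\II$ be the collection of the sets $1{:}k$ and $(n-k+1){:}n$, $3\le k\le n$. Let $E_n$ be the event on which:
\begin{enumerate}
\item[(E1)] for every $I\in\II$ of size $k$, $k\|F_I'-F\|_\infty^2\le h$ and $|\sum_{i\in I}\ell(X_i')|\le h(\sqrt k+u)$;
\item[(E2)] the empirical covariance matrix of $\ell(X_1'),\dots,\ell(X_n')$ is within $h^{-3}$ of $\Sigma$;
\item[(E3)] $\min_iX_i\ge-u$ and $J\le h$;
\item[(E4)] $e^{-h}\le|X_i-X_l|\le e^h$ for all $i\ne l$.
\end{enumerate}
The probability of $E_n^c$ is negligible, for the following reasons. For (E1), combine a union bound with the Dvoretzky--Kiefer--Wolfowitz and Bernstein inequalities; the $\ell(X_i')$ are bounded by $Cu$ and have bounded variances. For (E2), the entries of $\ell(X_i')\ell(X_i')^\top$ and their variances are bounded by $Cu^2$, so Bernstein's inequality gives a bound $C\exp(-cnh^{-6}/u^2)=C\exp(-ch^6)$. For (E3), use the assumption on the left tail and $\Pr(J>h)\le(C/h)^h$. For (E4), use H\"older continuity and Markov's inequality.

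The gradient $\nabla g(\theta)$ is nonzero, even without item~(iii): $\psi'\neq0$ for the shape maps, $\partial_1g_\mu=1$, and $g_\sigma$ is positive and homogeneous of degree one. Put $\sigma_g^2=\nabla g(\theta)^\top\Sigma\nabla g(\theta)>0$, $\zeta_i=\nabla g(\theta)^\top\ell(X_i')$ and
\[
W=\frac1{\sigma_g\sqrt n}\max_{3\le k\le n-3}\left|\sum_{i=1}^k\zeta_i-\frac kn\sum_{i=1}^n\zeta_i\right|.
\]
The variable $W$ is independent of $J$, and $W\le Ch$ on $E_n$.

We use the following theorem of \cite{Sak84}, in the form stated in \citet[Theorem~1]{Zai02}. Let $V_1,\dots,V_n$ be independent and centered, with $\Ex\{|V_i|^3\exp(|V_i|/\tau)\}\le\tau\Ex V_i^2$ for all $i$. They can be coupled with independent centered normal variables having the same variances so that the maximal distance $M$ between the two partial sum sequences satisfies
\[
\Ex\exp(c_0M/\tau)\le1+\tau^{-1}\Big(\sum_i\Ex V_i^2\Big)^{1/2},
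\]
where $c_0>0$ is an absolute constant.

\begin{prop}
\label{prop:W}
Uniformly in $x\ge0$ and $|\delta|\le Ch^{-2}$, $\Pr(W>x+\delta)$ equals $\{1+o(1)\}K(x)$ up to a negligible term. For all $y\in\R$, $\Pr(W^2>y)$ is at most $Ce^{-2y}$ plus a negligible term.
\end{prop}

\begin{proof}
Centering the $\zeta_i$ does not change $W$. The centered variables are bounded by $Cu$ and have variance $\sigma_g^2+O(h^{-12})$. Sakhanenko's theorem applies with $\tau$ a constant multiple of $u$, so $\Pr(M>uh)$ is negligible. Embed the normal sums in a Brownian motion on $[0,n]$. Except with negligible probability, this motion is bounded by $h\sqrt n$ and oscillates by at most $h$ on each unit interval. We obtain a variable $W_0$ with survival function $K$ such that $\Pr(|W-W_0|>Ch^{-5})$ is negligible.

The function $K$ is continuous and positive, and $K(x)\sim2e^{-2x^2}$ at infinity. Thus $K\{x+O(h^{-2})\}/K(x)\to1$ uniformly for $0\le x\le h$. For $x>h$, both $K\{x+O(h^{-2})\}$ and $K(x)$ are negligible. This proves the first claim. The second follows from it for $y\ge0$ and is trivial for $y<0$.
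\end{proof}

\section{The effect of the large observations}
\label{app:det}

Let $E_n'$ be the part of $E_n$ on which at most one of the $Z_i$ exceeds $n/h^2$. The following statement is deterministic, and all its bounds are uniform on $E_n'$.

\begin{prop}
\label{prop:det}
Let $0<\delta_n\to0$. On $E_n'$:
\begin{enumerate}
\item[(a)] if $J=0$, then $R_{g,n}=W+O(h^{-2})$;
\item[(b)] if $0<L\le1$, then $R_{g,n}^2\le W^2+CJ$;
\item[(c)] if $1\le L\le\delta_n\sqrt n$, then $R_{g,n}\le CL$;
\item[(d)] if $1/\delta_n\le L\le\delta_n\sqrt n$, then $R_{g,n}=\{1+o(1)\}L/\kappa_g$.
\end{enumerate}
Part (a) does not require Condition~\ref{cond:PWM}(iii).
\end{prop}

\begin{proof}
Let $i^*$ be the index of the largest observation, and let $I\in\II$ have size $k$.

\medskip\noindent
{\em Step 1: the moments.} Put $w(t)=((1-t)^3,\ t(1-t)^2,\ t^2(1-t))$, so that $w'=-\nu$. For $l\in0{:}k$, put
\[
w_k(l/k)=\frac{\big((k-l)(k-l-1)(k-l-2),\ l(k-l)(k-l-1),\ l(l-1)(k-l)\big)}{k(k-1)(k-2)}.
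\]
At these points, $|w_k(t)-w(t)|\le C/k$ and $|w_k(t)|\le C(1-t)$. Counting the triples that have zero, one or two members at or below $y$ gives $\hat\theta_I=\hat\theta_I^\circ+v_I$, where
\[
\hat\theta^\circ_I=-ue_1+\int_{-u}^uw_k\{F_I(y)\}\,\dd y,\qquad v_I=\int_u^\infty w_k\{F_I(y)\}\,\dd y.
\]
The same argument and~\eqref{eq:tails} give $\theta=-ue_1+\int_{-u}^uw\{F(y)\}\dd y+O(u/n)$. Since $\|F_I-F_I'\|_\infty\le h/k$, (E1) and Taylor's formula yield
\[
w_k(F_I)=w(F)+\nu(F)(F-F_I')+O(h/k).
\]
We integrate over $[-u,u]$. The integral of $\nu(F)(F-F_I')$ over $\R$ is $k^{-1}\sum_{i\in I}\ell(X_i')$, and the part outside $[-u,u]$ is $O(u/n)$. Hence
\begin{equation}
\label{eq:lin}
k(\hat\theta_I^\circ-\theta)=\sum_{i\in I}\ell(X_i')+O(hu)=O\{h(\sqrt k+u)\}.
\end{equation}

The vector $v_I$ has nonnegative components, and $k|v_I|\le CnL$. For $u<y<u+n/h^2$, its integrand is $O(h/k)$. For larger $y$, the integrand is $k^{-1}\1(i^*\in I,\ X_{i^*}>y)\,e_3$. Also, $nL=Z_{i^*}+O(n/h)$. Together with~\eqref{eq:lin}, this gives
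\begin{equation}
\label{eq:jump}
\hat\theta_I=\theta+\frac{nL}k\,\1(i^*\in I)\,e_3+O\Big(\frac n{hk}\Big).
\end{equation}

\medskip\noindent
{\em Step 2: the numerator.} Put $\Delta_I=k\{g(\hat\theta_I)-g(\theta)\}$, so that
\begin{equation}
\label{eq:TDelta}
T_{g,n}=n^{-1/2}\max_{3\le k\le n-3}\left|(1-k/n)\Delta_{1:k}-(k/n)\Delta_{k+1:n}\right|.
\end{equation}
Let $k_0=uh^2$. For $k\ge k_0$, \eqref{eq:lin} shows that $\hat\theta_I^\circ\to\theta$ uniformly, so $\hat\theta_{I,3}\ge\theta_3/2$. For every $k$, (E4) gives $\hat\theta_{I,2}/\hat\theta_{I,3}\le e^{2h}$. By Proposition~\ref{prop:maps},
\begin{equation}
\label{eq:growth}
|g(\hat\theta_I)|\le C\left\{1+h\1(k<k_0)+|\hat\theta_{I,1}|+\hat\theta_{I,2}\right\}.
\end{equation}
We claim that
\begin{equation}
\label{eq:Delta}
\Delta_I=\sum_{i\in I}\zeta_i+O(uh^3+nL).
\end{equation}
If $k<k_0$, both $\Delta_I$ and the sum are $O(uh^3+nL)$, by~\eqref{eq:lin}, \eqref{eq:growth}, (E1) and the bound on $v_I$. If $k\ge k_0$, then $|g(\hat\theta_I)-g(\hat\theta_I^\circ)|\le C|v_I|$. This follows from the mean value theorem when $|v_I|\le1$ and from~\eqref{eq:growth} otherwise. We then expand $g(\hat\theta_I^\circ)$ around $\theta$ and use~\eqref{eq:lin}. The quadratic remainder contributes at most $Ck|\hat\theta_I^\circ-\theta|^2\le C(h^2+u)$, which proves~\eqref{eq:Delta}. Inserting it in~\eqref{eq:TDelta}, we get
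\begin{equation}
\label{eq:Tsmall}
T_{g,n}=\sigma_gW+O(h^{-3}+\sqrt J\,z).
\end{equation}

The right-hand side of~\eqref{eq:growth} does not involve the third coordinate. Hence~\eqref{eq:jump} gives $|\Delta_I|\le C(k+n/h)$, whatever the value of $L$. With $s=k/n$, the $k$th term in the maximum defining $T_{g,n}/\sqrt n$ is thus at most $C\{s(1-s)+1/h\}$.

Now fix $\delta>0$ and let $L\to\infty$. Exactly one side of each split contains $i^*$. By~\eqref{eq:jump} and~\eqref{eq:ray}, the $k$th term is $s(1-s)D_0+o(1)$, uniformly for $\delta\le s\le1-\delta$. As $\delta$ is arbitrary,
\begin{equation}
\label{eq:Tlarge}
T_{g,n}\le C\sqrt n\quad\text{for all }L,\qquad T_{g,n}=\{D_0/4+o(1)\}\sqrt n\quad\text{if }L\ge1/\delta_n.
\end{equation}

\medskip\noindent
{\em Step 3: the denominator.} Let $Y_{(l)}$ be the pseudo-observation attached to $X_{(l)}$. Since $\nu$ is quadratic, \eqref{eq:Y} gives the exact identity
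\[
Y_{(l+1)}-Y_{(l)}=(X_{(l+1)}-X_{(l)})\,\nu\Big(\frac{l+1+\gamma}n\Big)+\frac{X_{(l)}\,\nu''}{2n^2}.
\]
On $E_n'$, $\sum_{l<n}|X_{(l)}|\le2nu$. So, up to a vector that does not depend on $i$,
\[
Y_i=\int_0^{X_i}\nu\Big\{F_{1:n}(y)+\frac{1+\gamma}n\Big\}\,\dd y+O(u/n).
\]
Split the integral at $\min(X_i,u)$. As $\|F_{1:n}-F\|_\infty\le C\sqrt{h/n}$, the first part is
\[
\ell\{\min(X_i,u)\}-\ell(0)+O(h^{-5}).
\]
Replacing $\min(X_i,u)$ by $X_i'$ changes at most $h$ terms, each by $O(u)$.

For $u<y<X_i$, we have $1/n\le1-F_{1:n}(y)\le h/n$. Since $\nu(1)=e_3$, the second part is $Z_ie_3$ with an error at most $C\int_u^{u+Z_i}\{1-F_{1:n}(y)\}\dd y$. This error is at most $CL$ for $i=i^*$, and at most $C/h$ for the other large observations. Altogether, up to a vector that does not depend on $i$,
\[
Y_i=\ell(X_i')+Z_ie_3+\omega_i,\qquad\Big(\frac1n\sum_{i=1}^n|\omega_i|^2\Big)^{1/2}=O(h^{-5}+L/\sqrt n).
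\]

Let $G=\nabla g(\hat\theta_{1:n})$. By (E2) and $|\ell(X_i')|\le Cu$, the empirical variance of the numbers $G^\top\ell(X_i')+G_3Z_i$ is
\[
G^\top\Sigma G+O(h^{-3}|G|^2)+G_3^2(z^2-L^2)+O(|G|\,|G_3|\,uL).
\]
Here $L^2\le hz^2/n$, $uL\le h^{-5}z$ and $|G|^2\le C\,G^\top\Sigma G$. The empirical standard deviation is a seminorm bounded by the root mean square, so
\begin{equation}
\label{eq:sigma}
\check\sigma_{g,n}=\{1+O(h^{-3}+L/\sqrt n)\}\,\big(G^\top\Sigma G+G_3^2z^2\big)^{1/2}.
\end{equation}

\medskip\noindent
{\em Step 4: the ratio.} Suppose first that $L\le n^{-1/4}$. By~\eqref{eq:lin} and $|v_{1:n}|\le CL$, we have $G=\nabla g(\theta)+O(h^{-3})$. If $J=0$, then $z=0$, and (a) follows from~\eqref{eq:Tsmall}, \eqref{eq:sigma} and $W\le Ch$. None of these uses item~(iii).

If $J\ge1$ and $L\le n^{-1/4}$, then $\check\sigma_{g,n}^2\ge(1-Ch^{-3})(\sigma_g^2+cz^2)$ by~\eqref{eq:grad} and~\eqref{eq:sigma}. The Cauchy--Schwarz inequality applied to~\eqref{eq:Tsmall} gives
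\[
T_{g,n}^2\le\{(W+Ch^{-3})^2+CJ\}(\sigma_g^2+cz^2).
\]
Since $W\le Ch$ and $J\ge1$, we obtain $R_{g,n}^2\le W^2+CJ$.

For all $L$, \eqref{eq:jump} gives $\hat\theta_{1:n}=\theta+Le_3+O(1/h)$, so~\eqref{eq:grad} applies to $G$. If $n^{-1/4}<L\le1$, then $\check\sigma_{g,n}\ge cz$ and $z\ge L\sqrt{n/h}\ge h$. By~\eqref{eq:Tsmall}, $T_{g,n}\le C\sqrt J\,z$, whence $R_{g,n}^2\le CJ$. This completes (b).

If $1\le L\le\delta_n\sqrt n$, then $Z_{i^*}\le\sqrt n\,z\le nL$ gives $z=\{1+O(1/h)\}\sqrt nL$. Thus $\check\sigma_{g,n}\ge c\sqrt n/L$, and (c) follows from~\eqref{eq:Tlarge}. In case (d), $G$ is bounded, while $|G_3|z\sim D_1\sqrt n/L\to\infty$ by~\eqref{eq:ray}. Hence $\check\sigma_{g,n}\sim D_1\sqrt n/L$, and $R_{g,n}\sim D_0L/(4D_1)=L/\kappa_g$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:main} and~\ref{prop:screen}}
\label{app:main}

Let $B_n$ be any event such that $E_n\cap\{J=0\}\subset B_n\subset E_n'\cap\{L\le1\}$. We first show that, for some $\eps>0$ and uniformly in $x\ge0$,
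\begin{equation}
\label{eq:gauss}
\Pr(R_{g,n}>x,\ B_n)=\{1+o(1)\}K(x)+O\{\exp(-n^\eps)\}.
\end{equation}
Recall that $W$ and $J$ are independent, and that $\Pr(J=0)\to1$. By Propositions~\ref{prop:W} and~\ref{prop:det}(a), \eqref{eq:gauss} holds for $B_n=E_n\cap\{J=0\}$. By Proposition~\ref{prop:det}(b), the rest of $B_n$ contributes at most $\Pr(W^2>x^2-CJ,\ J\ge1)$. Conditioning on $J$, this is bounded, up to a negligible term, by
\[
Ce^{-2x^2}\,\Ex\{e^{2CJ}\1(J\ge1)\}\le Ce^{-2x^2}\left[\exp\{e^{2C}n\bar F(u)\}-\Pr(J=0)\right].
\]
The bracket tends to zero because $n\bar F(u)\to0$. As $K(x)\ge ce^{-2x^2}$, \eqref{eq:gauss} follows.

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
It suffices to show that the ratio tends to one along any sequence $x\in[1,x_n]$. By passing to subsequences, we may assume that $x$ is bounded or tends to infinity.

Regular variation and item (i) imply $\xi\le1/q<1/2-6\eta$. Now
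\[
\Pr(E_n\setminus E_n')\le\{n\bar F(n/h^2)\}^2=n^{2-2(1-2\eta)/\xi+o(1)},
\]
whereas
\[
n\bar F(nx)\ge n\bar F(n^{3/2})=n^{1-3/(2\xi)+o(1)}.
\]
The first exponent is smaller than the second because $\xi<1/2-4\eta$. So the probability of the complement of $E_n'$, and all negligible terms, are $o\{n\bar F(nx)\}$. In view of~\eqref{eq:gauss}, it remains to evaluate
\[
\pi_n=\Pr(R_{g,n}>x,\ L>1,\ E_n').
\]
If $x$ is bounded, then $\pi_n$ and $n\bar F(\kappa_gnx)$ tend to zero while $K(x)\ge c$, and we are done.

Let $x\to\infty$. On $E_n'\cap\{J\ge1\}$, we have $nL=X_{(n)}+O(n/h)$. By regular variation, for each fixed $b>0$,
\[
\Pr(L>b\kappa_gx,\ E_n')\sim b^{-1/\xi}\,n\bar F(\kappa_gnx).
\]
Fix $\delta\in(0,1)$ and $b>2$, and consider the part of $E_n'$ where $1<L\le b\kappa_gx=o(\sqrt n)$. If $R_{g,n}>x$ there, Proposition~\ref{prop:det}(c) gives $L>x/C\to\infty$, and then (d) gives $L>(1-\delta)\kappa_gx$. Conversely, by (d), $L>(1+\delta)\kappa_gx$ implies $R_{g,n}>x$ there. Therefore
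\[
\Pr\{(1+\delta)\kappa_gx<L\le b\kappa_gx,\ E_n'\}\le\pi_n\le\Pr\{L>(1-\delta)\kappa_gx,\ E_n'\}.
\]
All limit points of $\pi_n/\{n\bar F(\kappa_gnx)\}$ thus lie between $(1+\delta)^{-1/\xi}-b^{-1/\xi}$ and $(1-\delta)^{-1/\xi}$. Letting $\delta\to0$ and $b\to\infty$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:screen}]
On $E_n$, $\|F_{1:n}-F\|_\infty\to0$ uniformly. As $F$ is uniformly continuous, the sample interquartile range then lies in a fixed interval $[c,C]$. If moreover $J=0$, the sample range is at most $2u=o(\sqrt n)$. Thus $E_n\cap\{J=0\}\subset O_n^c$, and $\Pr(O_n)\to0$.

On $E_n\setminus O_n$, we have $X_{(1)}\le u$, so $\max_iZ_i\le C\sqrt n\le n/h^2$ and $L\le Ch/\sqrt n\le1$. Hence~\eqref{eq:gauss} applies to $B_n=E_n\setminus O_n$. After decreasing $\eps$ if necessary, its remainder and $\Pr(E_n^c)$ are $o\{K(x)\}$ uniformly for $0\le x\le n^{\eps/3}$. This proves the first assertion.

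Under the additional assumption, $\Pr(J\ge1)$ is negligible. It is then enough to use~\eqref{eq:gauss} for $B_n=E_n\cap\{J=0\}$, which relies only on Propositions~\ref{prop:W} and~\ref{prop:det}(a).
\end{proof}

\section{Proof of Proposition~\ref{prop:general}}
\label{app:general}

\begin{proof}
{\em Step 1: a set on which $f$ is nearly flat.} We show that there exist $t\in(0,1)$, $a>0$ and, for every $x\ge1$, a Borel set $\Lambda_x\subset[c,\exp(Cx)]$ of Lebesgue measure at least $c/x$, such that
\begin{equation}
\label{eq:flat}
t(1-t)\,|f(L/t^{j+1})-f(0)|\ge2a,\qquad L|f'(L)|\le\frac a{2x},\qquad L\in\Lambda_x.
\end{equation}

Suppose first that $f'(L_*)=0$ at a point where $f(L_*)\ne f(0)$. Choose $t$ close enough to one that $3a=t(1-t)|f(L_*/t^{j+1})-f(0)|$ is positive. Since $f'$ is locally Lipschitz, $\Lambda_x=[L_*,L_*+c/x]$ satisfies~\eqref{eq:flat} for small $c$.

Otherwise, changing the sign of $g$ if necessary, take a connected component of the nonempty open set $\{L>0:f(L)>f(0)\}$. On it, $f'$ has no zero, and $f$ equals $f(0)$ at its finite endpoints. So $f'>0$ on the component, and the component is unbounded. Fix a point $L_1$ in it, and put $t=1/2$ and $a=\{f(L_1)-f(0)\}/8$. The first inequality in~\eqref{eq:flat} holds for all $L\ge L_1$. The part of $[L_1,\infty)$ where the second fails has measure, with respect to $\dd L/L$, at most
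\[
\frac{2x}a\int_{L_1}^\infty f'(L)\,\dd L=C_1x,
\]
and $C_1<\infty$ because $f$ is bounded. Let $\Lambda_x$ be the complement of this part in $[L_1,L_1\exp(C_1x+1)]$. It has measure at least one for $\dd L/L$, and hence Lebesgue measure at least $L_1$.

\medskip\noindent
{\em Step 2: samples with one large observation.} Write $x=x_n$ and $k=\lfloor tn\rfloor$, and fix $0<\eps<\min(1/4,1-\xi)$. Let $i\le k$. For $I\in\{1{:}k,\ (k+1){:}n,\ 1{:}n\}$, define $\tilde\beta_I$ like $\hat\beta_I$, except that, if $i\in I$, observation $i$ is given the highest rank and its own term is omitted. Let $H_i$ be the event
\[
\max_{l\ne i}|X_l|\le n^{1-\eps},\qquad\frac1n\sum_{l\ne i}|X_l|\le\Ex|X_1|+1,\qquad\max_I|\tilde\beta_I-\beta|\le n^{-\eps}.
\]
It is independent of $X_i$, and its probability does not depend on $i\le k$.

This probability tends to one. That is clear for the first two requirements. For the third, $\nu$ is H\"older continuous with exponent $3/4$, so replacing the plotting positions by $F(X_l)$ changes $\tilde\beta_I$ by $O_\Pr(n^{-3/8})$. The Marcinkiewicz--Zygmund law of large numbers, with exponent $1/(1-\eps)<\min(2,1/\xi)$, handles the resulting i.i.d.\ average.

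Let $A_i$ be the event that $H_i$ holds and $X_i=n^{j+1}|\gamma|^{-j}L$ for some $L\in\Lambda_x$. These events are disjoint, since $X_i$ is the unique maximum on $A_i$. The GEV density is at least $cy^{-1-1/\xi}$ for large $y$, and $\exp(Cx)=n^{o(1)}$. Hence
\[
\Pr\Big(\bigcup_{i\le k}A_i\Big)\ge n^{1-(j+1)/\xi-o(1)}.
\]

\medskip\noindent
{\em Step 3: the test rejects on $A_i$.} By item (ii) of Condition~\ref{cond:GPWM} and $L=n^{o(1)}$,
\[
\hat\beta_{1:k}=\beta+Lt^{-j-1}e+O(n^{-\eps}),\qquad\hat\beta_{k+1:n}=\beta+O(n^{-\eps}),\qquad\hat\beta_{1:n}=\beta+Le+O(n^{-\eps}).
\]
By item (iii), these points lie in $\DD$, and the first two derivatives of $g$ near them are at most $n^{o(1)}$. The split at $k$ and~\eqref{eq:flat} then give $S_{g,n}\ge\{2a-o(1)\}\sqrt n$.

In the sum in~\eqref{eq:Y}, the term of the largest observation is the same for all pseudo-observations, so it does not affect their variance. After its removal, the $l$th pseudo-observation is
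\[
nL\{e+O(1/n)\}\1(l=i)+O\{|X_l|\1(l\ne i)+n^{1/4}\},
\]
because all plotting positions are at least $(1+\gamma)/n$. On $H_i$, the root mean square of the last term is $O(n^{(1-\eps)/2})$. Moreover, $\nabla g(\hat\beta_{1:n})^\top e=f'(L)+O(n^{-\eps+o(1)})$. By~\eqref{eq:flat},
\[
\hat\sigma_{g,n}\le\sqrt n\,L|f'(L)|+n^{(1-\eps)/2+o(1)}\le a\sqrt n/x.
\]
Thus $S_{g,n}>x\hat\sigma_{g,n}$ on every $A_i$ for large $n$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:bonf} and~\ref{prop:hybrid}}
\label{app:multiple}

The approximations in Propositions~\ref{prop:main} and~\ref{prop:screen} are uniform and continuous in $x$. Taking left limits, they also hold for the events $\{R_{g,n}\ge x\}$, with $x>1$ and $x>0$ respectively.

\begin{proof}[\bf Proof of Proposition~\ref{prop:bonf}]
The critical value $x=K^{-1}(\alpha/d)$ satisfies $x^2\sim(\log d)/2$, so $x\to\infty$ and $x=o(\sqrt n)$. For the GEV, $\bar F(y)\sim(\xi y/\sigma)^{-1/\xi}$. Proposition~\ref{prop:main} gives
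\[
d\,\Pr(R_{g,n}\ge x)\sim\alpha+\left(\frac{2\sigma^2}{\xi^2\kappa_g^2}\right)^{1/(2\xi)}\frac{d\,n^{1-1/\xi}}{(\log d)^{1/(2\xi)}}.
\]
If $0<\lambda<\infty$, then $\log d\sim(1/\xi-1)\log n$, and the last term tends to
\[
\lambda\left\{\frac{2\sigma^2}{\kappa_g^2\,\xi(1-\xi)}\right\}^{1/(2\xi)}.
\]
The cases $\lambda=0$ and $\lambda=\infty$ follow by comparison, since $d/(\log d)^{1/(2\xi)}$ is eventually increasing. By independence, the probability of interest is $1-\{1-\Pr(R_{g,n}\ge x)\}^d$, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hybrid}]
The event $O_n$ depends only on the order statistics. Given these, all orderings are equally likely. Hence
\[
\Pr(p_{g,n}^*\le\alpha,\ O_n)\le\alpha\Pr(O_n)=o(\alpha).
\]
Take $\eps$ from Proposition~\ref{prop:screen}. For $\exp(-n^\eps)\le\alpha<1$, we have $0<K^{-1}(\alpha)\le n^\eps$, so that proposition gives $\Pr(p_{g,n}^*\le\alpha,\ O_n^c)\sim\alpha$ uniformly. The case $\alpha=1$ is trivial.
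\end{proof}

\end{document}
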